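# TollQ: Sharing an Action Discretization Makes State and Action Costs Additive in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based methods for continuous control choose one short list of actions and use it in every state. Existing regret bounds give no credit for this sharing. They charge a separate search over the $A$ actions at each of the $S$ states, and so scale with $SA$. We present TollQ, a polynomial-time, model-free algorithm whose search is shared by all states. Against any policy that uses $N$ actions per stage and visits no state with probability above $C/S$, its regret over $K$ episodes of horizon $H$ is $\tilde{\mathcal O}(\mathrm{poly}(H)\sqrt{CN(S+A)K})$. The $N$ actions are unknown, the policy need not be optimal, and no assumption relates the rewards or transitions of different states. The bound is tight up to horizon and logarithmic factors when $C$ is constant or $A\ge S$, and the condition on visits cannot be dropped. For Lipschitz MDPs with bounded transition densities, we deduce that the minimax regret against the best $N$-point discretization is $\tilde\Theta(N^{1/(d+2)}K^{(d+1)/(d+2)})$, where $d=\max(d_S,d_A)$ replaces the joint dimension $d_S+d_A$ of prior work.

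## 1 Introduction

A common way to apply Q-learning to continuous control is to replace the action space by a short list that is the same in every state (Tavakoli et al., 2018; Seyde et al., 2024). ZoomQ (Iyadomi et al., n.d.) learns this list during training, from counts pooled over all states. Its regret bound, however, concerns an algorithm with a separate partition at each state, and its authors explain in their Remark 12 why the argument fails for a shared one. General theory does not reward sharing either. The minimax regret is of order $\sqrt{SAK}$ in finite MDPs (Azar et al., 2017; Domingues et al., 2021), and its exponent depends on $d_S+d_A$ in Lipschitz ones. This leaves open the question on which these methods rest: what does it cost to do as well as the best shared list?

Two costs are evident. A learner who is told the best $N$ actions must still choose among them at each state, at a cost of $\sqrt{NSK}$. A learner who is told which states share an action must still find those actions, at a cost of $\sqrt{NAK}$.

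It is not evident that a learner who is told neither can avoid $\sqrt{SAK}$. An action that belongs on the list may be the worst choice in most states, so its average reward is uninformative. It may pay off only together with another unknown action at a later stage, so building the list greedily can fail. And standard optimism keeps every state-action pair attractive until it has been tried.

We prove that the sum of the two evident costs suffices when the benchmark spreads its visits over the states. In particular, one can match the best list while leaving almost every state-action pair untried.

**Contributions.**

- **Method.** TollQ runs Q-learning on a random sample of state-action pairs, each carrying a random toll. It tests the learned values on a fresh sample, and samples more heavily from the actions that contradict them (Section 3).
- **Theory.** We prove the additive regret bound (Theorem 2) and matching lower bounds. When $A\ge S$, these also determine the price of misjudging the budget (Proposition 3).
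- **Continuous control.** We determine the minimax regret against the best $N$-point discretization of a Lipschitz MDP with bounded densities (Theorem 4). The state dimension leaves the exponent exactly when $d_S\le d_A$.

**Related Work.** *Adaptive discretization.* Cao and Krishnamurthy (2020) and Sinclair et al. (2023) bound regret through a joint zooming dimension, and Iyadomi et al. (n.d.) through a per-state action zooming dimension $z_A$. These dimensions can equal $d_S+d_A$ and $d_A$ even when a single action is optimal everywhere.

*Small sets of good actions.* Azizi et al. (2022) compete with the best $N$ arms over a sequence of $S$ bandit tasks. In our notation their general bound is $\tilde{\mathcal O}(K(N^4A/S)^{1/3}+N\sqrt{NSK})$, which they improve when optimal arms can be identified. Khodak et al. (2023) treat adversarial tasks, Zhu and Nowak (2020) subsample arms when many are optimal, and Zhou and Mannor (2025) select representative actions for a family of environments. These works do not bound regret within one unknown MDP whose states must be reached by exploration.

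*Additive costs from other structure.* Shah et al. (2020) and Sam et al. (2023) obtain sample complexities governed by $\max(d_S,d_A)$ and by $S+A$. They require low-rank structure and a generative model, and we require neither. Xie et al. (2021) remove the dependence on $A$ from the sample complexity, given a reference policy that covers an optimal one.

*Techniques.* Our outer loop adapts the reweighting method of Clarkson (1995) to the Bellman inequalities, with the net argument of Haussler and Welzl (1987). De Farias and Van Roy (2004) sampled these inequalities in a known MDP. The inner loop is the Q-learning of Jin et al. (2018), with paired upper and lower values (Dann et al., 2019), analyzed by clipping (Simchowitz and Jamieson, 2019; Cao and Krishnamurthy, 2020). The tolls resemble the perturbations of Kalai and Vempala (2005), and we replay past policies as Agarwal et al. (2020) do. The new ingredients are the use of tolls to test constraints at low regret, and a contraction argument that makes the number of reweighting rounds independent of $N$.

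## 2 Preliminaries

**Markov Decision Processes (MDPs).** An episodic MDP has a state space $\mathcal S$ of size $S$, a measurable action space $\mathcal A$, a horizon $H\ge2$, an initial distribution $\rho$, transition kernels $P_h$, and random rewards $r_h\in[0,1/H]$. Returns therefore lie in $[0,1]$. For $f:\mathcal S\to\mathbb R$ write

$$T_hf(s,a)=\mathbb E\big[r_h+f(s_{h+1})\mid s_h=s,\ a_h=a\big].$$

A Markov policy $\pi$, possibly randomized, has action values $Q_h^\pi$ and expected return $V^\pi$. The law of $(s_h,a_h)$ under $\pi$ is $d_h^\pi$, with state marginal $d_h^\pi(s)$. The regret against $\pi$ is

$$\mathrm{Reg}(K,\pi)=KV^\pi-\mathbb E\sum_{k=1}^K\sum_{h=1}^Hr_h^k .$$

We write $[x]_+=\max(x,0)$, and $\nu(f)$ for the integral of $f$ under a measure $\nu$.

**Templates.** The learner is given $J$ probability distributions $\nu_1,\dots,\nu_J$ on $\mathcal S\times\mathcal A$, called *templates*. They may depend on the stage, and we suppress that index.

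**Definition 1 (Cover size)** *The cover size of a policy is*

$$\kappa(\pi)=\max_{h\in[H]}\ \min\Big\{\sum_jc_j\ :\ c_j\ge0,\ \ d_h^\pi\le\sum_jc_j\nu_j\Big\},\qquad\min\varnothing=\infty .$$

The main example has $A$ actions and the $J=A$ *shared-action templates* $\nu_a=\mathrm{Unif}(\mathcal S)\otimes\delta_a$. If $\pi$ uses at most $N$ actions at each stage and $d_h^\pi(s)\le C/S$ for all $h,s$, then

$$\kappa(\pi)=\max_h\sum_a\max_sS\,d_h^\pi(s,a)\ \le\ CN. \tag{1}$$

The uniform distribution can be replaced by any known one, or by the unknown state distribution of a known policy (Remark 11). Templates can also describe a library of state-dependent skills, or cells of a continuous action space.

## 3 The TollQ Algorithm

TollQ works in rounds. Between rounds it keeps a policy $\hat\pi$, a table $L_h(s)$ of lower bounds on that policy's values, and an integer weight $w_h(j)$ for each stage and template. A round consists of a *learning step* of $n$ episodes, followed by one *audit* of $n$ episodes for each stage. It uses an accuracy $\varepsilon$, an integer *budget* $B\ge1$, and $\iota=\lceil c_0\log(2K)\rceil$. Here $c_0$, and $c_1$ below, are sufficiently large universal constants.

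### 3.1 Arms and tolls

A *draw* for stage $h$ is a Poisson process of points $e=(j,s,a,\tau)\in[J]\times\mathcal S\times\mathcal A\times[0,5]$ with intensity

$$\frac B\varepsilon\,w_h(j)\,\nu_j(ds,da)\,d\tau. \tag{2}$$

The point $e$ offers action $a$ in state $s$ at the *toll* $\tau$. Tolls are subtracted from the learner's estimates and are not actually paid. The *load* of a state is

$$g_h(s)=\frac1\varepsilon\Big(1+B\sum_jw_h(j)\,\nu_j(\{s\}\times\mathcal A)\Big).$$

Tolls have two purposes. They spread out values, so that only about $\gamma g_h(s)$ points at a state lie within $\gamma$ of any given level. Dismissing one such point costs regret about $1/\gamma$, so every scale costs about $g_h(s)$. They also turn magnitudes into counts, since an action with advantage $v$ appears with a toll below $v$ at a rate proportional to $v$.

### 3.2 Values and action selection

The *arms* of a round are the points of one independent draw per stage, together with the current action $\hat\pi_h(s)$ at toll zero for every $(h,s)$. The learning step starts an upper table at $U_h\equiv2$, with $U_{H+1}=L_{H+1}=0$. Define

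$$W_h=[U_h-L_h]_+,\qquad F_h=U_h+\tfrac1HW_h,\qquad G_h=U_h+\tfrac2HW_h .$$

Let $\alpha_t=(H+1)/(H+t)$, $\alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l)$ and $b_t=5\sqrt{H\iota/t}$. An unplayed arm has $\overline Q=+\infty$ and $\underline Q=-\infty$. After $t\ge1$ plays with outcomes $(r_i,s_i')$, a stage-$h$ arm has

$$\begin{aligned}\overline Q(e)&=\sum_{i\le t}\alpha_t^i\big(r_i+G_{h+1}^{(i)}(s_i')\big)-\tau+b_t+\varepsilon,\\ \underline Q(e)&=\sum_{i\le t}\alpha_t^i\big(r_i+L_{h+1}^{(i)}(s_i')\big)-\tau-b_t-\varepsilon,\end{aligned} \tag{3}$$

where the superscript $(i)$ marks the table at the time of the $i$th play.

At $(h,s)$ the learner plays the arm $e$ with the largest $\overline Q$, breaking ties in a fixed order, and updates (3). With $m_h(s)$ the number of visits so far in this step, it then sets

$$\beta_h(s)=8\varepsilon+\frac{c_1\iota^2g_h(s)}{m_h(s)},\qquad U_h(s)\leftarrow\min\Big\{U_h(s),\ \Big[\max_{e'\text{ at }(h,s)}\overline Q(e')+2\beta_h(s)\Big]_+\Big\}. \tag{4}$$

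If $\underline Q(e)>L_h(s)$, it raises $L_h(s)$ to $\underline Q(e)$ and sets $\hat\pi_h(s)$ to the action of $e$. The bonus $\beta_h(s)$ belongs to the state and not to an arm. It keeps $U_h(s)$ high until the state has been visited often enough to be audited.

### 3.3 When to vote: the audit

After the learning step, $U$, $L$, $\beta$ and $\hat\pi$ are frozen. To audit stage $h$, the learner takes a fresh draw from (2). Its points with $U_h(s)<2$ are the *candidates*. The $k$th audit episode runs as follows.

1. Before stage $h$, it follows the policy that was used in the $k$th learning episode.
2. At stage $h$, it plays the first undecided candidate of the current state, or $\hat\pi$ if there is none.
3. After stage $h$, it follows $\hat\pi$.

The plays of a candidate give sample means $\hat y^-,\hat y^+$ for the two quantities

$$\begin{aligned}y^-(e)&=T_hF_{h+1}(s,a)-\tau-U_h(s),\\ y^+(e)&=T_hG_{h+1}(s,a)-\tau-U_h(s)+\beta_h(s).\end{aligned} \tag{5}$$

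Put $\sigma_t=5\sqrt{\iota/t}+\varepsilon$. After its $t$th play a candidate is *rejected* if $\hat y^-<-\sigma_t$. Otherwise, if $\hat y^+>\sigma_t$, it casts one *vote* for its template. In either case it is decided.

### 3.4 The budget and the schedule

Phase $p=0,1,\dots$ consists of $R$ rounds, with

$$\varepsilon=2^{-p},\qquad R=48H\iota,\qquad M=J+8RS\iota,\qquad n=H^2\iota^3BM/\varepsilon^2 .$$

The budget is the learner's guess at the cover size of the benchmark. The guarantee holds whether or not the guess is right.

**Algorithm 1** TollQ: tolled Q-learning with shared votes

> **Input:** templates $\nu_1,\dots,\nu_J$; budget $B$; number of episodes $K$.
> Set $L\equiv0$ and choose $\hat\pi$ arbitrarily.
> **for** phase $p=0,1,\dots$, stopping after $K$ episodes, **do**
> &emsp;Set $w_h(j)=1$ for all $h,j$.
> &emsp;**for** $R$ rounds **do**
> &emsp;&emsp;Draw the arms and run the learning step. ▷ Eqs. (2)–(4)
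> &emsp;&emsp;Audit each stage $h$, keeping its first $7S\iota$ votes. ▷ Eq. (5)
> &emsp;&emsp;Add to $w_h(j)$ the number of kept stage-$h$ votes for $j$.
> &emsp;**end for**
> **end for**

Given samplers for the templates and their state marginals, the expected running time is polynomial in $S,J,B,H,K$.

## 4 Theoretical guarantee

Throughout, $\tilde{\mathcal O}$ hides constants and powers of $\log(2K)$.

**Theorem 2 (Regret of TollQ)** *For every MDP, family of templates, budget $B$ and policy $\pi$,*

$$\mathrm{Reg}(K,\pi)\le\tilde{\mathcal O}\Big(H^{9/2}\Big(\sqrt B+\frac{\kappa(\pi)}{\sqrt B}\Big)\sqrt{(S+J)K}\Big). \tag{6}$$

*In particular, with the shared-action templates and $B=\lceil CN\rceil$, every policy satisfying (1) has*

$$\mathrm{Reg}(K,\pi)\le\tilde{\mathcal O}\big(H^{9/2}\sqrt{CN(S+A)K}\big).$$

**Proposition 3 (Lower bounds)** *Let $H=2$, let $C,N$ be positive integers, and compute $\kappa$ with the shared-action templates. There is a universal $c>0$ such that the following hold for every algorithm.*

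*(a) Suppose $2\le N\le A$, $C\le A$, $CN$ divides $S$, and $K\ge N(S+CA)$. There is an MDP in which every policy has $d_h^\pi(s)\le C/S$, an optimal policy $\pi^\star$ uses at most $N$ actions per stage, and*

$$\mathrm{Reg}(K,\pi^\star)\ge c\sqrt{N(S+CA)K}.$$

*(b) Suppose $C<A$, $2C$ divides $S$, and $CA\le\mathcal R\le\sqrt{CAK}/50$. If $\mathrm{Reg}(K,\pi^\star)\le\mathcal R$ whenever an optimal policy has $\kappa(\pi^\star)\le2$, then $\mathrm{Reg}(K,\pi^\star)\ge c\,CAK/\mathcal R$ in some MDP with $\kappa(\pi^\star)\le2C$.*

Part (a) with $C=1$ shows that, in this range, the minimax regret against policies of cover size $\kappa$ is $\tilde\Theta(\sqrt{\kappa(S+A)K})$. With $N=2$ and $C=S/2$ it gives $\sqrt{SAK}$, so a short list of actions does not help without a condition on visits. Part (b) with $\mathcal R\approx\sqrt{BAK}$ shows that the trade-off in $B$ in (6) is optimal when $A\ge S$.

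Now let states and actions range over $[0,1]^{d_S}$ and $[0,1]^{d_A}$. For $\Lambda\ge1$, call an MDP *$(\Lambda,C)$-regular* if two conditions hold:

- Its mean rewards and transition kernels are $\Lambda$-Lipschitz in the state-action pair, under the $\ell_\infty$ metric and with total variation for the kernels.
- Its initial and transition densities are at most $C$.

Let $V^{[N]}$ be the supremum of $V^\pi$ over policies that use at most $N$ actions per stage.

**Theorem 4 (Continuous states and actions)** *Let $d=\max(d_S,d_A)$. On every $(\Lambda,C)$-regular MDP, TollQ run on suitable grids satisfies*

$$KV^{[N]}-\mathbb E\sum_{k,h}r_h^k\ \le\ \tilde{\mathcal O}\Big((CN)^{\frac1{d+2}}K^{\frac{d+1}{d+2}}\Big),$$

*with a constant depending on $H,\Lambda,d$. Conversely, let $H=2$, $N\ge2$ and $K\ge N^{d+3}$. For every algorithm there is a $(1,1)$-regular MDP, with optimal value $V^{[N]}$, on which the left side is at least $c_dN^{1/(d+2)}K^{(d+1)/(d+2)}$.*

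**Corollary 5 (Finite states, continuous actions)** *Let $|\mathcal S|=S$ and $\mathcal A=[0,1]^{d_A}$, and let $Q^\star$ be $\Lambda$-Lipschitz in the action. Suppose every policy has $d_h^\pi(s)\le C/S$, and an optimal policy $\pi^\star$ uses at most $N$ actions per stage. Then TollQ run on a suitable grid satisfies*

$$\mathrm{Reg}(K,\pi^\star)\le\tilde{\mathcal O}\Big(\sqrt{CNSK}+(CN)^{\frac1{d_A+2}}K^{\frac{d_A+1}{d_A+2}}\Big),$$

*with a constant depending on $H,\Lambda,d_A$.*

**Proof sketch.** Appendix A proves Theorem 2, and Appendices B and C prove the other statements. The learning step includes $\hat\pi$ among its arms, so it loses little against $L$. It ends with a table $U$ that is close to $L$ at the first stage and satisfies the Bellman inequality of every arm wherever $U<2$.

A table is described by $\tilde{\mathcal O}(S)$ bits per stage. Consequently only $\tilde{\mathcal O}(S)$ points of a fresh draw can violate it, however many actions there are. This bounds the total weight by $\tilde{\mathcal O}(J+HS)$, and is the source of additivity.

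If $\pi$ is much better than $\hat\pi$, then $U$ is violated along $\pi$, and a template covering $\pi$ doubles its weight. Each template can double only logarithmically often. Counting doublings would still require at least $N$ rounds, which is too many. We instead charge each template its own share of the current shortfall of $L$. The shortfall then contracts by a constant factor every $\tilde{\mathcal O}(H)$ rounds.

**Comparisons.** For fixed $C,N,H$, Theorem 2 reaches average regret $\varepsilon$ after $\tilde{\mathcal O}((S+A)/\varepsilon^2)$ episodes, where the tabular minimax bound needs $SA/\varepsilon^2$. Taking all $SA$ point masses as templates gives $\kappa\equiv1$ and recovers that bound, up to horizon factors.

On the class of Theorem 4, the zooming bounds guarantee only the exponent $(d_S+d_A+1)/(d_S+d_A+2)$. The leading term of Iyadomi et al. (n.d.) is $S^{1/(z_A+2)}K^{(z_A+1)/(z_A+2)}$. When $z_A=d_A$, Corollary 5 replaces its $S$ by $CN$. When $z_A<d_A$, their exponent in $K$ is the better one.

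## 5 Conclusion

Using one list of actions in every state makes the benchmark statistically easier to match. For benchmarks that spread their visits, the cost of finding the actions and the cost of assigning them to states add, and the sum is optimal. In Lipschitz problems the larger of the state and action dimensions therefore determines the rate.

**Limitations.** TollQ competes with the best list but may play actions outside it, and it does not output a list. The constants and the power of $H$ are large, and we report no experiments. When $S\gg A$ and $C$ is large, the bounds stated in terms of $(C,N)$ differ by up to $\sqrt C$. The results do not adapt to a small zooming dimension.

**Future work.** Natural next steps are to combine sharing with zooming, and to learn the templates' state distribution when no covering policy is known.

## References

Alekh Agarwal, Mikael Henaff, Sham Kakade, and Wen Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. In *NeurIPS*, 2020.

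Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Mohammad Gheshlaghi Azar, Ian Osband, and Rémi Munos. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

MohammadJavad Azizi, Thang Duong, Yasin Abbasi-Yadkori, András György, Claire Vernade, and Mohammad Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. *arXiv:2202.13001*, 2022.

Tongyi Cao and Akshay Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. In *NeurIPS*, 2020.

Kenneth Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Christoph Dann, Lihong Li, Wei Wei, and Emma Brunskill. Policy certificates: Towards accountable reinforcement learning. In *ICML*, 2019.

Daniela Pucci de Farias and Benjamin Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29(3), 2004.

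Omar Darwiche Domingues, Pierre Ménard, Emilie Kaufmann, and Michal Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *ALT*, 2021.

David Haussler and Emo Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

Taro Iyadomi, Larissa Xu, Khang Nguyen, Ricardo Parada, William Chang, and Senthil Yogamani. ZoomQ: Adaptive action discretization for continuous-action RL. Manuscript, n.d.

Chi Jin, Zeyuan Allen-Zhu, Sébastien Bubeck, and Michael Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

Mikhail Khodak, Ilya Osadchiy, Keegan Harris, Maria-Florina Balcan, Kfir Levy, Ron Meir, and Zhiwei Steven Wu. Meta-learning adversarial bandit algorithms. In *NeurIPS*, 2023.

Tor Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

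Tyler Sam, Yudong Chen, and Christina Lee Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 7(2), 2023.

Tim Seyde, Peter Werner, Wilko Schwarting, Markus Wulfmeier, and Daniela Rus. Growing Q-networks: Solving continuous control tasks with adaptive control resolution. In *L4DC*, 2024.

Devavrat Shah, Dogyoon Song, Zhi Xu, and Yuzhe Yang. Sample efficient reinforcement learning via low-rank matrix estimation. In *NeurIPS*, 2020.

Max Simchowitz and Kevin Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*, 2019.

Sean Sinclair, Siddhartha Banerjee, and Christina Lee Yu. Adaptive discretization in online reinforcement learning. *Operations Research*, 71(5), 2023.

Arash Tavakoli, Fabio Pardo, and Petar Kormushev. Action branching architectures for deep reinforcement learning. In *AAAI*, 2018.

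Tengyang Xie, Nan Jiang, Huan Wang, Caiming Xiong, and Yu Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. In *NeurIPS*, 2021.

Quan Zhou and Shie Mannor. Representative action selection for large action space: From bandits to MDPs. *arXiv:2511.22104*, 2025.

Yinglun Zhu and Robert Nowak. On regret with multiple best arms. In *NeurIPS*, 2020.

## A Proof of Theorem 2

Appendix A.1 fixes notation and a good event. Appendices A.2–A.4 analyze one round, Appendix A.5 analyzes one phase, and Appendix A.6 sums over phases. Constants in $\mathcal O(\cdot)$ are universal.

### A.1 Setup and notation

**A more general environment.** For use in Theorem 4, we allow the finite MDP to be an approximation. The learner may interact with any MDP on a state space $\mathcal X$, with rewards in $[0,1/H]$, while observing only $s=\phi(x)\in\mathcal S$. We require that $\phi(x_1)\sim\rho$ and that, for all $h,x,a$ and $f:\mathcal S\to[0,4]$,

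$$\big|\mathbb E[r_h+f(\phi(x_{h+1}))\mid x_h=x,a_h=a]-T_hf(\phi(x),a)\big|\le\zeta:=\sqrt{B(S+J)/K}. \tag{7}$$

The symbols $T_h,P_h,Q^\pi,V^\pi,d^\pi$ always refer to the finite MDP. We prove (6) in this generality.

**The schedule.** Phase $p$ lasts $4^pK_0$ episodes, where

$$K_0=R(H+1)H^2\iota^3BM=\tilde{\mathcal O}\big(H^5B(S+J)\big).$$

If $K<K_0$, the regret is at most $K\le\sqrt{K_0K}$ and (6) holds. So assume $K\ge K_0$. The last phase $\bar p$ begun satisfies $2^{\bar p}\le2\sqrt{K/K_0}$, and we imagine it run to completion. Then $\zeta\le\varepsilon$ in every phase. The total number of episodes and each of $H,S,J,B,M,n,\iota,1/\varepsilon$ are at most $5K$. The cap on votes gives

$$\sum_sg_h(s)\le\frac{BM}\varepsilon=\frac{n\varepsilon}{H^2\iota^3}. \tag{8}$$

We always have $L\in[0,1]$, $U\in[0,2]$ and $F,G\in[0,4]$. The table $L$ never decreases, and $U,W,G$ never increase within a learning step.

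**The tolled MDP.** Given the arms of a round, put $V^\circ_{H+1}=0$ and

$$Q^\circ(e)=T_hV^\circ_{h+1}(s,a)-\tau,\qquad V_h^\circ(s)=\max_{e\text{ at }(h,s)}Q^\circ(e),\qquad\mathrm{gap}(e)=V_h^\circ(s)-Q^\circ(e).$$

The toll-free arms ensure $V^\circ\in[0,1]$, so gaps lie in $[0,6]$. Note that $V^\circ_{h+1}$ does not depend on the stage-$h$ draw.

**Two standard facts.** For $t,i\ge1$, the weights in (3) satisfy (Jin et al., 2018, Section 4 and Lemma 4.1)

$$\sum_{i\le t}\alpha_t^i=1,\qquad\sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H. \tag{9}$$

Next, let $Y$ be Poisson with mean $\bar Y$, or a sum of adapted indicators whose conditional probabilities sum to $\bar Y$. Both $\exp(Y-2\bar Y)$ and $\exp(\bar Y/2-Y)$ have mean at most one. Hence, except with probability $2\exp(-\iota)$,

$$\bar Y/2-\iota\le Y\le2\bar Y+\iota. \tag{10}$$

**Lemma 6 (Good event)** *With probability at least $1-K^{-2}$, the following hold in every round and at every stage $h$.*

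*(E1) Give an arm the score $Q^\circ(e)$, and a candidate the score $T_hF_{h+1}(s,a)-\tau$. At each state $s$, every interval $[i\varepsilon,(i+1)\varepsilon)$, $i\in\mathbb Z$, contains at most $2\iota\varepsilon g_h(s)$ scores of each kind.*

*(E2) The two sums in (3) are within $b_t+\varepsilon$ of $\sum_i\alpha_t^iT_hG^{(i)}_{h+1}(s,a)$ and $\sum_i\alpha_t^iT_hL^{(i)}_{h+1}(s,a)$, respectively. After $t$ plays of a candidate, $|\hat y^\pm-y^\pm|\le\sigma_t$.*

*(E3) The visit count of each $(h,s)$ satisfies (10), both in the learning step and in the audit of stage $h$.*

*(E4) For $f:\mathcal S\to\{0,\varepsilon,\dots,4\}$ and $u:\mathcal S\to\{0,\varepsilon,\dots,2\}\cup\{\infty\}$, let*

$$\mathcal E_{f,u}=\{(j,s,a,\tau):T_hf(s,a)-\tau>u(s)\}.$$

*Every such set that contains no stage-$h$ arm has mass at most $3S\iota$ under (2).*

*(E5) The number of candidates with $y^+>0$ satisfies (10). For each $j$, so does the number of candidates of template $j$ with $y^->0$. The means are conditional on the learning step.*

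**Proof:** Condition on the start of the round.

For (E1), each score is a function of $(s,a)$ minus $\tau$, and that function is independent of the draw in question. The number of drawn points with a score in a given interval is therefore conditionally Poisson, with mean at most $\varepsilon g_h(s)-1$. Apply (10) and add one for the toll-free arm. Scores lie in $[-5,5]$, so only $\mathcal O(1/\varepsilon)$ intervals matter. In particular, under (E1) there are $K^{\mathcal O(1)}$ arms and candidates.

For (E2), fix an arm or candidate and a number of plays $t$. Its samples lie in $[0,5]$. By (7), their conditional means are within $\varepsilon$ of the stated values. The Azuma–Hoeffding inequality and (9) bound each failure probability by $2\exp(-\iota)$.

For (E4), there are at most $(5/\varepsilon)^{2S}\le\exp(2S\iota)$ sets, all fixed before the draw. A set of mass above $3S\iota$ is empty with probability at most $\exp(-3S\iota)$.

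Statements (E3) and (E5) are instances of (10). A union bound over $K^{\mathcal O(1)}$ events completes the proof when $c_0$ is large. □

Summing over the intervals in (E1) gives two bounds on the scores $z_e$ of either kind at $(h,s)$. For every real $z$ and every $x\ge\varepsilon$,

$$\sum_e\frac1{\max(|z_e-z|,\varepsilon)}=\mathcal O\big(\iota^2g_h(s)\big),\qquad\sum_e\frac1{\max(|z_e-z|,x)^2}=\mathcal O\Big(\frac{\iota g_h(s)}x\Big). \tag{11}$$

Lemmas 7, 8 and 10 are statements on the good event.

### A.2 The learning step

A superscript $k$ marks a table at the start of learning episode $k$, and $e_h^k$ is the arm played at stage $h$ of that episode.

**Lemma 7 (Learning step)**

*(a) At all times $L_h(s)\le T_hL_{h+1}(s,\hat\pi_h(s))$, $\ L\le V^\circ\le U$, and $\underline Q\le Q^\circ\le\overline Q$.*

*(b) At the end of the step, if $U_h(s)<2$, then $2\beta_h(s)\le U_h(s)$, and every arm at $(h,s)$ satisfies*

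$$T_hG_{h+1}(s,a)-\tau\le U_h(s)-2\beta_h(s).$$

*(c) For each $h$, both $\sum_kW_h^k(s_h^k)$ and $\sum_k\mathrm{gap}(e_h^k)$ are $\mathcal O(Hn\varepsilon)$. At the end of the step, $\rho(W_1)=\mathcal O(H\varepsilon)$.*

**Proof:** By (E2) and the monotonicity of $L$ and $G$,

$$\underline Q(e)\le T_hL_{h+1}(s,a)-\tau,\qquad\overline Q(e)\ge T_hG_{h+1}(s,a)-\tau, \tag{12}$$

where the tables on the right may be taken at the same time or at any later time in the step.

*(a)* The first inequality holds when $L\equiv0$, and (12) shows that every update preserves it. With the toll-free arms, it gives $L\le V^\circ$ at the start of each round, by backward induction on $h$. Also $V^\circ\le2=U$ at that time. As long as $L\le V^\circ\le U$, we have $G\ge V^\circ$, so (12) gives $\underline Q\le Q^\circ\le\overline Q$. The next updates of $L$ and $U$ then preserve $L\le V^\circ\le U$.

*(b)* The final $U_h(s)$ equals $\max_e\overline Q(e)+2\beta_h(s)$ evaluated at some earlier time. That maximum is at least $V_h^\circ(s)\ge0$, and $\beta_h(s)$ only decreases. Now apply (12).

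*(c)* Write $e=e_h^k$ and $\omega=\overline Q^k(e)-\underline Q^k(e)$. Define

$$\Omega_h^k=\min\{6,\ \omega+2\beta_h^k(s_h^k)\},$$

with $\Omega_h^k=6$ if $e$ is unplayed and $\Omega_{H+1}^k=0$. The arm $e$ maximizes $\overline Q^k$, and $L_h^k(s_h^k)\ge\underline Q^k(e)$. So (4) and part (a) give

$$W_h^k(s_h^k)\le\Omega_h^k,\qquad\mathrm{gap}(e)\le\min(6,\omega)\le\Omega_h^k .$$

Suppose $e$ was played before, in episodes $k_1<\dots<k_t$. By (3),

$$\omega=2b_t+2\varepsilon+\big(1+\tfrac2H\big)\sum_i\alpha_t^iW_{h+1}^{k_i}(s_{h+1}^{k_i}).$$

Thus $\Delta_e:=\max(\mathrm{gap}(e),\varepsilon)\le\omega$. If $2b_t<\Delta_e/(H+1)$, then $\omega\le(1+1/H)(\omega-2b_t)$. In all cases, therefore,

$$\omega\le2b_t\,\mathbf 1\Big\{2b_t\ge\frac{\Delta_e}{H+1}\Big\}+4\varepsilon+\big(1+\tfrac1H\big)\big(1+\tfrac2H\big)\sum_i\alpha_t^i\Omega_{h+1}^{k_i}.$$

We sum over $k$, bounding three contributions.

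- For one arm, the first term is nonzero only for $t=\mathcal O(H^3\iota/\Delta_e^2)$. Together with the arm's first play, it totals $\mathcal O(H^2\iota/\Delta_e)$. By (11) with $z=V_h^\circ(s)$, and by (8), the total over all stage-$h$ arms is $\mathcal O(n\varepsilon)$.
- The state bonuses total $\mathcal O(n\varepsilon+\iota^3\sum_sg_h(s))=\mathcal O(n\varepsilon)$.
- By (9), the weights $\alpha_t^i$ that multiply any one $\Omega_{h+1}^k$ sum to at most $1+1/H$.

Hence

$$\sum_k\Omega_h^k\le\mathcal O(n\varepsilon)+\exp(4/H)\sum_k\Omega_{h+1}^k,$$

which yields $\sum_k\Omega_h^k=\mathcal O(Hn\varepsilon)$. Finally, (E3) gives $n\rho(s)\le2m_1(s)+2\iota$. Since $W_1\le W_1^k\le2$, we obtain $n\rho(W_1)\le2\sum_k\Omega_1^k+4S\iota=\mathcal O(Hn\varepsilon)$. □

### A.3 The audit

For a candidate put $\gamma(e)=\max(-y^-(e),y^+(e))$. Define the *violation*

$$v_h(s,a)=\big[T_hF_{h+1}(s,a)-U_h(s)\big]_+\,\mathbf 1\{U_h(s)<2\}\in[0,5].$$

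Call template $j$ *heavy* at stage $h$ of a round if $\nu_j(v_h)\ge4\iota\varepsilon/B$.

**Lemma 8 (Audit)** *In the audit of stage $h$:*

*(a) Every candidate is decided, after $\mathcal O(\iota/\gamma(e)^2)$ plays.*

*(b) At most $7S\iota$ votes are cast, so all are kept.*

*(c) The weight of every heavy template at least doubles.*

**Proof:** *(a)* By (5),

$$y^+-y^-=\tfrac1HP_hW_{h+1}(s,a)+\beta_h(s)\le2\gamma,\qquad\text{so}\qquad\gamma\ge\max\big(|y^-|,\tfrac12\beta_h(s)\big)\ge4\varepsilon. \tag{13}$$

Lemma 7(b) gives $\beta_h(s)<1$, so $\gamma\le7$. By (E2), a rejected candidate has $y^-<0$, a voting candidate has $y^+>0$, and a candidate is decided once $2\sigma_t<\gamma$. The last condition holds when $t>400\iota/\gamma^2$.

It remains to check that the audit supplies these plays. By (13) and (11) with $z=U_h(s)$, the candidates at $s$ need at most $c_2\iota^2g_h(s)/\beta_h(s)$ plays in total, where $c_2$ does not depend on $c_1$. By (4), this is at most $m_h(s)/8$ when $c_1\ge8c_2$.

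The audit and the learning step use the same policies before stage $h$, so their visit counts have the same $\bar Y$ in (10). By (E3), the audit visits $s$ at least $m_h(s)/4-5\iota/4$ times. Since $\beta_h(s)<1$, we have $m_h(s)\ge c_1\iota\ge10\iota$. The audit therefore makes at least $m_h(s)/8$ visits.

*(b)* Let $f$ be $G_{h+1}$ rounded up to a multiple of $\varepsilon$. Let $u(s)$ be $U_h(s)-\beta_h(s)$ rounded down if $U_h(s)<2$, and $\infty$ otherwise. By Lemma 7(b) and $\beta_h\ge8\varepsilon$, the set $\mathcal E_{f,u}$ contains no arm. By (E4), its mass is at most $3S\iota$. It contains every point with $U_h(s)<2$ and $y^+>0$. So (E5) allows at most $7S\iota$ candidates with $y^+>0$, and only these can vote.

*(c)* A point of the fresh draw is a candidate with $y^->0$ exactly when $\tau<v_h(s,a)$. Such a candidate is decided and cannot be rejected, so it votes. For a heavy template, the number of these candidates has mean $(B/\varepsilon)w_h(j)\nu_j(v_h)\ge4\iota w_h(j)$. By (E5), it is at least $2\iota w_h(j)-\iota\ge w_h(j)$. □

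### A.4 The cost of a round

**Lemma 9 (Cost of a round)** *Let $L^{\mathrm{start}}$ be the lower table at the start of a round. For any fixed set $I$ of the round's $(H+1)n$ episodes,*

$$\sum_{k\in I}\mathbb E\Big[\rho(L_1^{\mathrm{start}})-\sum_hr_h^k\Big]\le\mathcal O(H^3n\varepsilon).$$

**Proof:** Let $f_1,\dots,f_H:\mathcal S\to[0,1]$ be determined before an episode, with $f_{H+1}=0$. Put $\ell_i=f_i(s_i)-T_if_{i+1}(s_i,a_i)$. Telescoping with (7) gives

$$\mathbb E\sum_ir_i\ \ge\ \mathbb E\,\rho(f_1)-\mathbb E\sum_i\ell_i-H\varepsilon .$$

We will always take $f_1=V_1^\circ$, which is at least $L_1^{\mathrm{start}}$ on the good event. On that event we bound each $\ell_i$ by a nonnegative quantity, so it suffices to sum these bounds over the whole round. All terms are $\mathcal O(H)$ per episode, so the complement of the good event contributes $\mathcal O(1)$ in total.

*Learning episodes.* Take $f=V^\circ$. Then $\ell_i\le\mathrm{gap}(e_i^k)$, and the total is $\mathcal O(H^2n\varepsilon)$ by Lemma 7(c).

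*The audit of stage $h$.* Take $f_i=V_i^\circ$ for $i\le h$ and $f_i=L_i$ for $i>h$. In the $k$th audit episode, Lemma 7(a) gives the following.

- For $i<h$, $\ell_i$ is at most the gap of the arm played.
- For $i>h$, $\ell_i\le0$.
- If $\hat\pi$ acts at stage $h$, then $\ell_h\le W_h(s_h)\le W_h^k(s_h)$.

Given the history before learning episode $k$, that episode and the $k$th audit episode have the same law up to the state $s_h$. The gaps and $W_h^k$ are determined by that history. These bounds therefore have the same expected total as in the learning step, which is $\mathcal O(H^2n\varepsilon)$.

If a candidate is played at stage $h$, then $F-L=(1+1/H)W$ and (13) give

$$\ell_h\le U_h(s)-T_hL_{h+1}(s,a)=-y^--\tau+\big(1+\tfrac1H\big)P_hW_{h+1}(s,a)\le(2H+3)\gamma .$$

By Lemma 8(a), one candidate costs $\mathcal O(H\iota/\gamma)$ in all. By (13), (11) and (8), the candidates together cost $\mathcal O(n\varepsilon)$. Summing over the $H$ audits proves the lemma. □

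### A.5 The contraction lemma

Fix $\pi$ with $\kappa=\kappa(\pi)<\infty$. For a lower table $L$, define

$$D_h(s,a)=[Q_h^\pi(s,a)-L_h(s)]_+,\qquad\Phi=\frac1H\sum_hd_h^\pi(D_h),\qquad\Delta=V^\pi-\rho(L_1).$$

The *shortfall* of $L$ is $\Psi=(\Delta+\Phi)\mathbf 1\{\Delta>0\}$. All four quantities are nonincreasing over time, and $\Delta\le\Psi\le2$.

**Lemma 10 (Contraction)** *Let $\Psi_p$ be the shortfall at the start of phase $p$. There is a number $\chi\ge1$, with $\chi=\mathcal O(H+H\iota\kappa/B)$, such that*

$$\Psi_{p+1}\le\tfrac14\Psi_p+\chi2^{-p}.$$

**Proof:** A superscript $t\in[R]$ marks the end of round $t$ of the phase, and $0$ marks its start. If $\Delta^R\le0$ there is nothing to prove. Otherwise $\Psi^R\le\Delta^t+\Phi^t$ for every $t$, and $\Phi^0\le\Psi^0$.

*Step 1: one round.* We drop the superscript $t$. Define

$$\tilde Q_h(s,a)=Q_h^\pi(s,a)+\frac1H\,\mathbb E_\pi\Big[\sum_{i>h}D_i(s_i,a_i)\,\Big|\,s_h=s,a_h=a\Big],\qquad X_h(s,a)=[\tilde Q_h(s,a)-U_h(s)]_+,$$

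with all functions zero at stage $H+1$. Since $U\ge L$,

$$D_h-W_h\le[Q_h^\pi-U_h]_+\le X_h. \tag{14}$$

Let $(s',a')$ be the pair that follows $(s,a)$ under $\pi$. The definitions of $\tilde Q$ and $F$ give

$$\tilde Q_h(s,a)-T_hF_{h+1}(s,a)=\mathbb E\Big[\tilde Q_{h+1}(s',a')-U_{h+1}(s')+\frac{D_{h+1}(s',a')-W_{h+1}(s')}H\Big].$$

If $U_h(s)=2$, then $X_h(s,a)=0$, because $\tilde Q_h\le2$. In either case, (14) yields

$$X_h(s,a)\le v_h(s,a)+\big(1+\tfrac1H\big)\mathbb E\,X_{h+1}(s',a').$$

Moreover, $U\ge L\ge L^0$ gives an envelope that is the same for every round of the phase:

$$X_h(s,a)\le Z_h(s,a):=D_h^0(s,a)+\frac1H\,\mathbb E_\pi\Big[\sum_{i>h}D_i^0(s_i,a_i)\,\Big|\,s_h=s,a_h=a\Big].$$

It satisfies $\sum_hd_h^\pi(Z_h)\le2H\Phi^0$. Since $X_{h+1}\ge0$, we may replace $v_h$ by $\min(v_h,Z_h)$ in the recursion. Unrolling it,

$$d_1^\pi(X_1)\le3\sum_hd_h^\pi\big(\min(v_h,Z_h)\big).$$

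Finally, $\Delta+\Phi=d_1^\pi(\tilde Q_1-L_1+D_1/H)$. Both $\tilde Q_1-L_1$ and $D_1$ are at most $X_1+W_1$. With Lemma 7(c), we obtain for every round $t$

$$\Delta^t+\Phi^t\le6\sum_hd_h^\pi\big(\min(v_h^t,Z_h)\big)+\mathcal O(H\varepsilon). \tag{15}$$

*Step 2: averaging over rounds.* Fix $h$, and take coefficients $c_j$ from Definition 1. The measure $d_h^\pi$ has a density $\psi\le1$ with respect to $\sum_jc_j\nu_j$. Put $d_{h,j}=\psi c_j\nu_j$. Then $d_h^\pi=\sum_jd_{h,j}$ and $d_{h,j}\le c_j\nu_j$.

Weights start at $1$ and never exceed $M$. By Lemma 8(c), template $j$ is therefore heavy at stage $h$ in at most $\log_2M\le\iota$ rounds. In those rounds we bound $d_{h,j}(\min(v_h^t,Z_h))$ by $d_{h,j}(Z_h)$. In the others we bound it by $c_j\nu_j(v_h^t)\le4c_j\iota\varepsilon/B$. Summing over $j$ and $t$,

$$\frac1R\sum_td_h^\pi\big(\min(v_h^t,Z_h)\big)\le\frac\iota R\,d_h^\pi(Z_h)+\frac{4\iota\kappa\varepsilon}B .$$

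Averaging (15) over $t$ now gives

$$\Psi^R\le\frac{12H\iota}R\,\Phi^0+\frac{24H\iota\kappa\varepsilon}B+\mathcal O(H\varepsilon).$$

The choice $R=48H\iota$ completes the proof. □

### A.6 Summing over phases

By Lemma 10 and induction, $\Psi_p\le4\chi2^{-p}$ on the good event. Every round of phase $p$ therefore starts with $V^\pi-\rho(L_1^{\mathrm{start}})\le4\chi2^{-p}$. By Lemma 9, the episodes of phase $p$ that lie among the first $K$ contribute regret at most

$$4^pK_0\cdot\mathcal O\big((\chi+H^2)2^{-p}\big).$$

The complement of the good event adds $\mathcal O(1)$ overall. Summing over $p\le\bar p$,

$$\mathrm{Reg}(K,\pi)\le\mathcal O\Big(\big(H^2+H\iota\kappa/B\big)\sqrt{K_0K}\Big).$$

Substituting $K_0$ gives (6). □

**Remark 11 (An unknown state distribution)** *Suppose $\pi$ uses $N$ actions per stage and $d_h^\pi(s)\le C\mu_h(s)$, where $\mu_h$ is the unknown state distribution of a known policy. Run that policy for $2S\iota$ episodes, and average its empirical state distribution with the uniform one. By (10), with high probability the result is at least $\mu_h/4$ everywhere. Templates built from it give $\kappa(\pi)\le4CN$, at an extra regret of at most $\min(K,2S\iota)\le\sqrt{2S\iota K}$. In particular, contextual bandits with an arbitrary context distribution are covered with $C=1$.*

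## B Proof of Proposition 3

In every construction one stage is *rewarded*. Its reward is $\frac12$ times a Bernoulli variable, and the other stage has reward zero. We use

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)\le4x^2\qquad\text{for }0\le x\le\tfrac14 .$$

The next lemma is the argument of Auer et al. (2002). Part (b) follows the approach of Lattimore (2015).

**Lemma 12 (Hidden options)** *Divide the initial states into $\Gamma$ equally likely groups. Give each group $m\ge2$ disjoint sets of state-action pairs at the rewarded stage, called options, which can be reached only from that group. In each group, one option is chosen independently and uniformly to be good. The Bernoulli parameter lies in $[\frac12,\frac12+\Delta]$ on good options and equals $\frac12$ elsewhere. Transitions do not depend on these choices.*

*Suppose $\Delta\le\frac14$ and $K\Delta^2\le\Gamma m/32$. Then, conditionally on any initial state, each episode misses the good option of its group with probability at least $\frac14$.*

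**Proof:** Fix an episode $k$, an initial state, and the good options of the other groups. Let $\mathbb P_i$ be the law of the history before episode $k$ when option $i$ is good in this group, and $\mathbb P_0$ the law when none is.

Let $p_i$ be the probability, given that history, that episode $k$ meets option $i$. This function of the history does not depend on which option is good, and $\sum_ip_i\le1$. If $n_i$ counts the earlier episodes that met option $i$, then $\sum_i\mathbb E_0n_i\le K/\Gamma$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\Delta^2\mathbb E_0n_i$. By the inequalities of Pinsker and Jensen,

$$\frac1m\sum_i\mathbb E_ip_i\le\frac1m+\sqrt{\frac{2\Delta^2K}{\Gamma m}}\le\frac34 .\qquad\square$$

**Part (a).** We give two constructions. In both, the initial state is uniform, and good options have parameter $\frac12+\Delta$ with $\Delta=\sqrt{\Gamma m/(32K)}$. By Lemma 12, some choice of good options has regret at least $K\Delta/8=\Omega(\sqrt{\Gamma mK})$.

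In the first construction, stage 1 is rewarded and transitions are uniform. Each state is a group, and its options are the actions $1,\dots,N$. Here $\Gamma m=SN$.

In the second, stage 2 is rewarded. Divide the initial states into $N$ equal groups, and the stage-2 states into $NC$ equal blocks indexed by $[N]\times[C]$. From group $l$, action $b$ leads to a uniform state of block $(l,\min(b,C))$. An option of group $l$ is one of its blocks paired with one action. Here $\Gamma m=NCA$.

In both constructions, every state is visited with probability at most $C/S$, and an optimal policy uses at most $N$ actions per stage. Take the one with the larger $\Gamma m$. □

**Part (b).** Let the initial state be uniform, let stage 2 be rewarded, and put $\Delta=CA/(256\mathcal R)$. Half of the stage-2 states are *safe*, with parameter $\frac12+\Delta$ for every action. The other half form $C$ equal blocks, with parameter $\frac12$. At stage 1, action $b\le C$ leads to a uniform state of block $b$, and every other action leads to a uniform safe state.

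This MDP has an optimal policy of cover size $2$, and each visit to a block costs $\Delta/2$. So some pair $i$ of a block and an action is played $n_i$ times, where

$$\mathbb E_0n_i\le\frac{2\mathcal R}{\Delta CA}=\frac{512\mathcal R^2}{(CA)^2}\le\frac K4 .$$

Raise the parameter of this pair to $\frac12+2\Delta$. The new MDP has an optimal policy of cover size $2C$. The divergence between the two histories is at most $16\Delta^2\mathbb E_0n_i\le\frac18$, so Pinsker's inequality gives $\mathbb E_in_i\le K/2$. Every episode that misses the pair loses at least $\Delta/2$. The regret is therefore at least $K\Delta/4=CAK/(1024\mathcal R)$. □

## C Proofs of Theorem 4 and Corollary 5

For the upper bounds let $B=\lceil CN\rceil$. We may assume $K\ge B$, since otherwise they are trivial.

**Upper bound in Theorem 4.** Let $q=\lceil5\Lambda(K/B)^{1/(d+2)}\rceil$, and cut both spaces into cubes of side $1/q$. Define a finite MDP whose $S=q^{d_S}$ states are the state cubes and whose $A=q^{d_A}$ actions are the centers of the action cubes. Each state cube takes the rewards and transitions of its center, and $\rho$ is the law of the initial cube.

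The left side of (7) is at most $5\Lambda/q\le\sqrt{Bq^d/K}\le\zeta$. So Appendix A applies to TollQ with the shared-action templates.

Fix a set of at most $N$ actions for each stage, and round these actions to the grid. Let $V_h$ be the optimal values of the original MDP restricted to the original sets. Let $\bar V_h\in[0,1]$ be those of the finite MDP restricted to the rounded sets. Moving a state-action pair to its cube centers changes the expectation of $r_h+\bar V_{h+1}$ by at most $2\Lambda/q$. Backward induction gives $V_1(x)\le\bar V_1(\phi(x))+2H\Lambda/q$.

By the density bound, every policy of the finite MDP visits each state with probability at most $C/S$. The policy attaining $\bar V$ therefore has cover size at most $B$. By (6), the regret against $V^{[N]}$ is at most

$$\tilde{\mathcal O}\big(H^{9/2}\sqrt{Bq^dK}\big)+\frac{2H\Lambda K}q=\tilde{\mathcal O}\Big(B^{\frac1{d+2}}K^{\frac{d+1}{d+2}}\Big).$$

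**Lower bound in Theorem 4.** Let $q=\lceil(8K/N)^{1/(d+2)}\rceil$, so that $q\ge N$. Initial states and transitions are uniform, and stage 1 is rewarded. All cubes below have side $1/q$.

- If $d=d_S$, the groups are the $q^d$ state cubes. Each is paired with the same $N$ disjoint action cubes to form its options.
- If $d=d_A$, the groups are $N$ slabs of width $1/N$. Each is paired with all $q^d$ action cubes.

In both cases $\Gamma m=Nq^d$. On a good option $E\times E'$, set the parameter to

$$\tfrac12+\min\{\mathrm{dist}(x,\partial E),\ \mathrm{dist}(a,\partial E')\}.$$

The MDP is $(1,1)$-regular. Playing the centers of the good action cubes is optimal and uses at most $N$ actions.

Lemma 12 applies with $\Delta=1/(2q)$. With probability at least $2^{-d_S}$, the initial state is at distance at least $1/(4q)$ from the boundary of its group. A miss then costs at least $1/(8q)$. The regret is therefore at least $2^{-d_S}K/(32q)$, which has the stated order. □

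**Corollary 5.** Use the action grid with $q=\lceil(K/B)^{1/(d_A+2)}\rceil$ points per axis, and round the actions of $\pi^\star$ to it. At every state, each rounded action has $Q^\star$-gap at most $\Lambda/q$. The rounded policy therefore loses at most $H\Lambda/q$ per episode, and its cover size is at most $B$. Theorem 2 bounds the regret by

$$\tilde{\mathcal O}\big(H^{9/2}\sqrt{B(S+q^{d_A})K}\big)+\frac{H\Lambda K}q,$$

which is the claimed bound. □
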